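# Exact relaxation conditions for the proximal method in quasiconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the relaxation sequences $(w_n)\subset(0,2]$ for which the proximal method converges weakly to a critical point of every $C^1$ quasiconvex function having a minimizer on an infinite-dimensional Hilbert space. For stepsizes bounded away from zero, they are the sequences with $\sum w_n=\infty$ and $\limsup w_n<2$. These conditions remain sufficient with inertia, under Maingé's summability rule. For every sequence with $\limsup w_n=2$, we construct a Lipschitz $C^1$ quasiconvex function and a starting point such that, with unit stepsizes and no inertia, the iterates are uniquely determined and have exactly two weak cluster points, neither of them critical. We also find the exact conditions for $C^1$ convex functions without inertia. In particular, when the stepsizes are allowed to be unbounded, $\sum w_n(2-w_n)=\infty$ does not ensure weak convergence even in the convex case.

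**Keywords** Quasiconvex minimization · Proximal algorithm · Over-relaxation · Weak convergence · Counterexample

**Mathematics Subject Classification** 90C26 · 65K05 · 47J25

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $f:\mathcal H\to\mathbb R$ be continuously differentiable and quasiconvex, with $S=\operatorname{argmin}f\ne\emptyset$. We are concerned with the relaxation factors $w_n\in(0,2]$ in the iteration

$$
\begin{cases}
v_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n\in\operatorname{argmin}_x\left\{f(x)+\frac1{2\lambda_n}|x-v_n|^2\right\},\\
x_{n+1}=(1-w_n)v_n+w_ny_n
\end{cases}\qquad(n\ge1).\tag{1}
$$

The stepsizes $\lambda_n$ and the inertial parameters $\theta_n\ge0$ are always assumed to satisfy

$$
\inf_n\lambda_n>0,\qquad \sup_n\theta_n<1,\qquad \sum_n\theta_n|x_n-x_{n-1}|^2<\infty.\tag{2}
$$

Building on work of Alvarez and Attouch [1] and of Goudou and Munier [7], Maingé proved a theorem whose main assertion is the following.

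**Theorem 1.1** ([13, Theorem 3.1]) *Suppose that (2) holds and that*

$$
0<\inf_n w_n\le\sup_n w_n<2.\tag{3}
$$

*Then $(x_n)$ converges weakly to a critical point of $f$. The convergence is strong if this point is not a minimizer.*

Condition (3) is inherited from the theorem of Eckstein and Bertsekas [6] on monotone operators. Later work on relaxed inertial methods for strongly quasiconvex functions also confines the factors to a compact subinterval of $(0,2)$; see [8] and the survey [9].

More is known under convexity. For a constant stepsize and no inertia, the Krasnosel'skiĭ–Mann theorem [10,3] replaces (3) by

$$
\sum_n w_n(2-w_n)=\infty.\tag{4}
$$

We refer to [5] for an account of these results, to [2] for variable relaxation combined with inertia, and to [15] for a recent necessary and sufficient condition of type (4) in Douglas–Rachford splitting. One might therefore expect (4) to be the right hypothesis in Theorem 1.1.

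We show that it is not, and we identify the right one. Three conditions occur:

- **(W1)** $\sum_n w_n=\infty$.
- **(W2)** (W1) holds, and there is $T>0$ such that $\sum_{k=m}^n w_k\le T\big(1+\sum_{k=m}^n w_k(2-w_k)\big)$ for all $m\le n$.
- **(W3)** (W1) holds, and $\limsup_n w_n<2$.

They satisfy (3) ⇒ (W3) ⇒ (W2) ⇒ (4) ⇒ (W1). Let $\mathcal H$ be infinite-dimensional and $\theta_n\equiv0$. Each entry of the following table is necessary and sufficient for (1) to converge weakly to a critical point, for all starting points and all objectives and stepsizes of the indicated kind (Corollary 4.1).

| $C^1$ objectives with a minimizer | $\lambda_n\equiv1$ | all $(\lambda_n)$ with $\inf\lambda_n>0$ |
|---|---|---|
| convex | (W1) | (W2) |
| quasiconvex | (W3) | (W3) |

Thus the lower bound in (3) can be weakened to (W1), even with inertia (Theorem 3.1). Our main result, Theorem 4.1, shows that no sequence with $\limsup w_n=2$ can be admitted, however slowly or rarely it approaches $2$. For example, take $w_{k^2}=2-1/k$ and $w_n=1$ otherwise. This sequence works for every convex objective and all stepsizes as in (2), but fails for a quasiconvex objective with unit stepsizes.

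**Remark 1.1** The divergence in Theorem 4.1 does not depend on a choice among several proximal points, and no iterate is critical. The difficulty is to make $f$ continuously differentiable. With unit stepsizes and no inertia, such an example cannot exist in finite dimension (Remark 3.1).

**Remark 1.2** Güler [11] and Hundal [12] constructed proximal and projection sequences which converge weakly but not strongly; see also [4]. We borrow from this line of work the idea of moving the iterates slowly along a weakly null curve. In our examples, weak convergence itself fails. To the best of our knowledge, Theorem 4.1 and its convex counterpart, Theorem 4.2, are new.

## 2 Basic results and preliminaries

We write $B$ for the closed unit ball, $d(x,C)$ for the distance from $x$ to $C$, $f_*=\min f$ and $C_t=\{f\le t\}$. Quasiconvexity means that all the sets $C_t$ are convex. It implies

$$
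f(z)\le f(y)\ \Longrightarrow\ \langle\nabla f(y),y-z\rangle\ge0.\tag{5}
$$

A continuous quasiconvex function is weakly lower semicontinuous. If $C$ is nonempty, closed and convex, then $d(\cdot,C)$ is convex, and is $C^1$ outside $C$ with gradient of norm one.

The first two propositions are classical.

**Proposition 2.1** ([14]) *If $|x_n-q|$ converges for every $q$ in a nonempty set $S$, and all weak cluster points of $(x_n)$ lie in $S$, then $(x_n)$ converges weakly.*

**Proposition 2.2** ([1]; [13, Proposition 2.4]) *Let $\phi_n,\epsilon_n,\theta_n\ge0$ satisfy $\sup\theta_n<1$, $\sum\epsilon_n<\infty$ and $\phi_{n+1}\le\phi_n+\theta_n(\phi_n-\phi_{n-1})+\epsilon_n$. Then $(\phi_n)$ converges and $\sum[\phi_{n+1}-\phi_n]_+<\infty$.*

We also need three elementary facts.

**Proposition 2.3** *Let $C$ be nonempty, closed and convex, and put $\phi_n=d(x_n,C)^2$. Then*

$$
d(v_n,C)^2\le\phi_n+\theta_n(\phi_n-\phi_{n-1})+2\theta_n|x_n-x_{n-1}|^2.
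$$

*Proof* The function $h(x)=|x|^2-d(x,C)^2=\sup_{z\in C}(2\langle x,z\rangle-|z|^2)$ is convex. Hence $h(v_n)\ge(1+\theta_n)h(x_n)-\theta_nh(x_{n-1})$. Subtract this from the identity

$$
|v_n|^2=(1+\theta_n)|x_n|^2-\theta_n|x_{n-1}|^2+\theta_n(1+\theta_n)|x_n-x_{n-1}|^2.\qquad\square
$$

**Proposition 2.4** *Let $F,G\ge0$ be quasiconvex. If $F\le c$, and $G=0$ wherever $F<c$, then $F+G$ is quasiconvex.*

*Proof* The set $\{F+G\le t\}$ equals $\{F\le t\}$ for $t<c$, and $\{G\le t-c\}$ for $t\ge c$. □

**Proposition 2.5** *Let $F$ be continuous and quasiconvex, and let $K$ be nonempty, bounded, closed and convex. For a dense set of $v\in\mathcal H$, the function $F+\frac12|\cdot-v|^2$ has exactly one minimizer on $K$.*

*Proof* The minimum $E(v)$ is attained by weak compactness. The function $\frac12|v|^2-E(v)$ is convex and continuous, and each minimizer is a subgradient of it at $v$. A continuous convex function on a Hilbert space is differentiable on a dense set [3, Chapter 18]. □

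## 3 Convergence analysis

Fix $q\in S$ and put

$$
g_n=v_n-y_n=\lambda_n\nabla f(y_n),\qquad \Delta_n=\langle g_n,y_n-q\rangle .
$$

By (5), $\Delta_n\ge0$. The following lemma collects those estimates of [13] which do not require (3).

**Lemma 3.1** *Under (2), the sequence $(|x_n-q|)$ converges, $v_n-x_n\to0$, $(y_n)$ is bounded, and*

$$
\sum_n w_n(2-w_n)|g_n|^2<\infty,\qquad\sum_n w_n\Delta_n<\infty.\tag{6}
$$

*For every $t>f_*$ there is $\varrho>0$ such that*

$$
\varrho|g_n|\le\Delta_n\quad\text{whenever }y_n\notin C_t.\tag{7}
$$

*Proof* Since $x_{n+1}=v_n-w_ng_n$, every $z\in\mathcal H$ satisfies

$$
|x_{n+1}-z|^2=|v_n-z|^2-w_n(2-w_n)|g_n|^2-2w_n\langle g_n,y_n-z\rangle.\tag{8}
$$

Take $z=q$, and apply Proposition 2.3 with $C=\{q\}$ and then Proposition 2.2. This gives the convergence of $|x_n-q|$ and, after summation, (6). Condition (2) gives $v_n-x_n\to0$, and $\Delta_n\ge0$ gives $|y_n-q|\le|v_n-q|$. For (7), choose $\varrho$ with $q+\varrho B\subset C_t$ and apply (5) to the points of this ball. □

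**Theorem 3.1** *Under (2) and (W3), every sequence generated by (1) converges weakly to a critical point of $f$. If this point is not a minimizer, then $\sum|x_{n+1}-x_n|<\infty$.*

*Proof* By (6) and (W3), $\sum w_n|g_n|^2<\infty$. Fix $t>f_*$. We have $d(x_{n+1},C_t)\le d(v_n,C_t)$ in two cases: when $y_n\notin C_t$, by (5) and (8), and when $y_n\in C_t$ and $w_n\le1$, by convexity. In the remaining case, $y_n\in C_t$ and $w_n>1$, so

$$
d(x_{n+1},C_t)\le|x_{n+1}-y_n|\le|g_n|.\tag{9}
$$

In all cases, $d(x_{n+1},C_t)^2\le d(v_n,C_t)^2+w_n|g_n|^2$. By Propositions 2.3 and 2.2, $d(x_n,C_t)$ converges.

If the limit is zero for every $t>f_*$, then all weak cluster points lie in $S$, and Proposition 2.1 applies.

Otherwise, there are $t>f_*$ and $c>0$ such that $d(v_n,C_t)\ge c$ for large $n$. For such $n$, either $y_n\in C_t$ and $|g_n|\le|g_n|^2/c$, or (7) applies. Therefore $\sum w_n|g_n|<\infty$. Since

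$$
|x_{n+1}-x_n|\le\theta_n|x_n-x_{n-1}|+w_n|g_n|
$$

and $\sup\theta_n<1$, the sequence has finite length and a strong limit $x_*$. By (W1), $g_n\to0$ along a subsequence. Along it, $y_n\to x_*$ and $\nabla f(y_n)\to0$. Hence $\nabla f(x_*)=0$. □

For convex functions, less is needed.

**Theorem 3.2** *Let $f$ be convex and $C^1$, with $S\ne\emptyset$, and let $\theta_n\equiv0$ and $\inf\lambda_n>0$. Then $(x_n)$ converges weakly to a minimizer in each of the following cases:*

- *(i) (W1) holds and $\sup\lambda_n<\infty$;*
- *(ii) (W2) holds.*

*Proof* Let $V$ be the closed linear span of $S-q$. The distance from $x_n$ to each point of $S$ converges, so $\langle x_n,h\rangle$ converges for every $h\in V$. We show that $\xi_n=\langle x_n-q,h\rangle\to0$ for $h\perp V$.

By convexity, $\lambda_n(f(y_n)-f_*)\le\Delta_n$. Hence, along indices with $\Delta_n\to0$, all weak cluster points of the bounded sequence $(y_n)$ lie in $S$. It follows that for each $\varepsilon>0$ there is a constant $C$ with

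$$
|\langle y_n-q,h\rangle|\le\varepsilon+C\Delta_n\quad\text{for all }n.
$$

Convexity also gives $\tau\langle g_n,h\rangle\le\Delta_n+\lambda_n(f(q+\tau h)-f_*)$ for all $\tau\in\mathbb R$ and $h\in\mathcal H$. As $\nabla f(q)=0$, in case (i) we obtain, after enlarging $C=C(\varepsilon,h)$,

$$
|\langle g_n,h\rangle|\le\varepsilon+C\Delta_n.\tag{10}
$$

Now use $x_{n+1}=(1-w_n)x_n+w_ny_n$, except in case (i) with $w_n>1$, where we use $x_{n+1}=y_n+(1-w_n)g_n$. We get

$$
|\xi_{n+1}|\le\pi_n|\xi_n|+2w_n(\varepsilon+C\Delta_n),
$$

with $\pi_n=[1-w_n]_+$ in case (i) and $\pi_n=|1-w_n|$ in case (ii). Note that $[1-w]_+\le e^{-w}$ and $|1-w|\le e^{-w(2-w)/2}$. In both cases there is therefore $c>0$ such that

$$
\prod_{k=m}^n\pi_k\le2\exp\Big(-c\sum_{k=m}^nw_k\Big)\qquad(m\le n).
$$

These products tend to zero for fixed $m$, and $\sum_{m\le n}w_m\prod_{k=m+1}^n\pi_k$ is bounded by a constant $M$ depending only on $c$. Iterating and using (6) gives $\limsup|\xi_n|\le2M\varepsilon$. Thus $\xi_n\to0$, and $(x_n)$ has a weak limit $x_*$.

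There is a subsequence along which $\Delta_n\to0$ and $g_n\rightharpoonup0$. This follows from (6), together with (W1) and (10) in case (i), and with (4) in case (ii). Along it, $y_n\rightharpoonup x_*$ and $f(y_n)\to f_*$. Hence $x_*\in S$. □

**Remark 3.1** Suppose that $\theta_n\equiv0$, that $\sup\lambda_n<\infty$, and that $\nabla f$ is uniformly continuous on bounded sets, as it is in finite dimension. Then (W1) suffices in Theorem 3.1.

Indeed, $\Delta_n\to0$ along the indices with $w_n>1$. If $|g_n|$ stayed away from zero along infinitely many of them, uniform continuity would keep $f(y_n)$ away from $f_*$, contradicting (7). So $g_n\to0$ along these indices. If the case leading to (9) occurs infinitely often for a given $t$, it follows that $d(x_n,C_t)\to0$. If not, all large $n$ with $y_n\in C_t$ have $w_n\le1$. Then $\sum w_n|g_n|^2$ converges over these $n$ by (6), and the proof of Theorem 3.1 applies.

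## 4 Divergence analysis

From now on $\mathcal H$ is infinite-dimensional and $\theta_n\equiv0$. We fix a unit vector $e_0$ and regard $L^2(\mathbb R)$ as a subspace of $e_0^\perp$.

Assume that $\limsup w_n=2$. The orbit to be constructed spends most of its time on very short segments near points $p_j$, where $f$ is almost flat and close to $1/2$. At a prescribed time $n_j$, with $w_{n_j}$ close to $2$, the proximal point jumps to the vicinity of a point $z_j$ where $f$ is close to $0$. Over-relaxation then carries the iterate past $z_j$ to the segment near $p_{j+1}$. We first define these points and prove two lemmas.

Let $a=1/12$, and let $J$ be a large integer. Indices $i,j,l$ are at least $J$. The symbols $o(\cdot)$ and $\sim$ refer to $J\to\infty$, uniformly in these indices, and the constants in $O(\cdot)$ are absolute. In the end, $J$ is fixed so large that all the estimates below hold. Put

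$$
s_j=\log\log j,\qquad\delta_j=s_{j+1}-s_j,\qquad\eta_j=e^{-s_j/2},\qquad\rho_j=\frac{\delta_j^2}{J\eta_j},
$$

$$
t_j=\frac{a^2}2\sum_{l\ge j}\delta_l^2,\qquad r_j=\sum_{l\ge j}\rho_l.
$$

The sequence $\delta_j\sim1/(j\log j)$ is decreasing, and

$$
\eta_j-\eta_{j+1}\sim\tfrac12\eta_j\delta_j,\qquad t_j\sim\tfrac{a^2}2\eta_j^2\delta_j,\qquad r_j\sim\eta_j\delta_j/J.\tag{11}
$$

Since $\rho_l/\delta_l^2$ increases with $l$, we have $(r_i-r_j)/(t_i-t_j)\le r_i/t_i$ for $i<j$. Hence

$$
(r_i-r_j)^2\le\eta_i(r_i-r_j)=o(t_i-t_j)\qquad(i<j).\tag{12}
$$

Let $u(s)\in L^2(\mathbb R)$ be the function $\exp(-(\cdot-s)^2)$, normalized to have norm one. Then $|u'(s)|=1$, $u(s)\rightharpoonup0$ as $s\to\infty$, and

$$
\langle u(s),u(s+\tau)\rangle=e^{-\tau^2/2},\qquad\langle u'(s),u(s+\tau)\rangle=\tau e^{-\tau^2/2}.
$$

Define $b(s)=a(1+e^{-s/2})u(s)$ and $b_j=b(s_j)$, and put

$$
m_j=\tfrac12(b_j+b_{j+1}),\qquad\gamma_j=\tfrac12(b_j-b_{j+1}),\qquad p_j=(-1)^je_0+b_j,
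$$

$$
\nu_j=\sqrt{8/9}\,\big(\tfrac14(-1)^je_0+\tfrac14u(s_j)-u'(s_j)\big).
$$

Then $|\nu_j|=1$, $|b'(s)|\sim a$ for $s\ge s_J$, and $|\gamma_j|\sim a\delta_j/2$.

As $\limsup w_n=2$, we can choose $0=n_{J-1}<n_J<n_{J+1}<\cdots$ with

$$
2-w_{n_j}\le\delta_j^4,\qquad W_j:=\sum_{n_{j-1}<n<n_j}w_n\ge1.
$$

Define $z_j$ and $h_j$ by

$$
p_j+w_{n_j}(z_j-p_j)=p_{j+1}+\delta_{j+1}^4\nu_{j+1},\qquad h_j=p_j-z_j.\tag{13}
$$

Then $z_j\rightharpoonup0$ and

$$
z_j=m_j+O(\delta_j^4),\qquad h_j=(-1)^je_0+\gamma_j+O(\delta_j^4),\qquad a\le|z_j|\le a(1+2\eta_j).\tag{14}
$$

Finally, for $i>j$ put

$$
D_{ij}=\tfrac{a^2}2\delta_j\min\{s_i-s_j,\ \eta_j/2\},\qquad H_{ij}=\min\{s_{\max(i,j+2)}-s_j,\ \tfrac14\}.
$$

We have $H_{ij}\ge(2-o(1))\delta_j$. Together with (11), this gives

$$
t_j-t_i\le D_{ij}\le\tfrac{a^2}2\delta_jH_{ij}\le(\tfrac14+o(1))a^2H_{ij}^2.\tag{15}
$$

**Lemma 4.1** *The following estimates hold:*

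- *(i) $\langle\gamma_j,m_i-m_j\rangle\le(1+o(1))(t_i-t_j)$ for $i<j$;*
- *(ii) $\langle\gamma_j,m_i-m_j\rangle\le-(1-o(1))D_{ij}$ for $i>j$;*
- *(iii) $\langle\nu_j,p_j-p_i\rangle\ge\sqrt{8/9}\,aH_{ij}$ for $i>j$.*

*Proof* For (i), note that $|\gamma_j||m_i-m_j|\le(1+o(1))\frac{a^2}2\delta_j(s_j-s_i)$ and that $(\delta_l)$ is decreasing.

For $\tau\ge0$ and $G=e^{-\tau^2/2}$, direct computation gives

$$
\langle b'(s),b(s+\tau)-b(s)\rangle\ge a^2\big(\tau G+\tfrac12e^{-s/2}(1-G)\big)\ge a^2\min\{\tau,\tfrac12e^{-s/2}\}.
$$

We apply this, with $s+\tau=s_i$ and $s+\tau=s_{i+1}$, in the identity

$$
\langle\gamma_j,m_i-m_j\rangle=-\frac12\int_{s_j}^{s_{j+1}}\langle b'(s),m_i-b(s)\rangle\,ds.
$$

If $s_{i+1}-s_j\le\eta_{j+1}/2$, the integral is at least $a^2\delta_j\big(s_i-s_j-\frac12(\delta_j-\delta_i)\big)$. Here $\delta_j-\delta_i=o(s_i-s_j)$, because $\delta_{l+1}\sim\delta_l$. Otherwise, the integral is at least $a^2\delta_j(\eta_{j+1}/2-2\delta_j)$. Both cases give (ii).

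Similarly, with $\tau=s_i-s_j$,

$$
\langle\tfrac14u(s_j)-u'(s_j),b_j-b_i\rangle\ge a\big(\tfrac14(1-G)+\tau G\big)\ge a\min\{\tau,\tfrac14\}.
$$

The $e_0$-components contribute $\frac14(1-(-1)^{i-j})$, which is nonnegative and equals $\frac12$ for $i=j+1$. This proves (iii). □

The next lemma provides the lower part of the objective. It must have slope about one near every $z_j$, although its values there tend to the minimum and its gradient is continuous at the minimizer. We use a staircase whose steps are narrow near the sphere $|x|=a$ and wider near the origin. Put $\mu=a^2/100$ and $t_{J-1}=\frac12-\mu$.

**Lemma 4.2** *There are a closed convex set $K\subset2aB$ and a Lipschitz $C^1$ quasiconvex function $f_1:\mathcal H\to[0,\frac12-\mu]$, vanishing exactly at $0$ and equal to $\frac12-\mu$ outside $K$, with the following property. For every $j$ we have $z_j\in K$, $f_1(z_j)\le t_j$, and*

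$$
f_1(x)+\tfrac12|x-p_j|^2\ge t_j+\tfrac12|h_j|^2+\tfrac14|x-z_j|^2-\delta_j^{12}\qquad(x\in K).\tag{16}
$$

*Proof* **Step 1: the sets.** Let $\omega_i(x)=a^2(1+3\eta_i)^2-|x|^2$. This function is concave and at most $1$. For a nonempty closed convex set $L$, the set

$$
\mathcal K_i(L)=\{x:\ d(x,L)\le\rho_i\omega_i(x)\}
$$

is therefore closed and convex, and it increases with $L$. Call a sequence $(L_i)$ of closed convex sets *admissible* if $z_i\in L_i$ and $\mathcal K_{i+1}(L_{i+1})\subset L_i$ for all $i$. By (11) and (14), the two sequences

$$
a(1+2\eta_i)B\qquad\text{and}\qquad\overline{\operatorname{conv}}\{z_l:l\ge i\}+r_{i+1}B
$$

are admissible.

Let $(L_i)$ be the termwise intersection of all admissible sequences, which is again admissible. Put $K_i=\mathcal K_i(L_i)$ and $K=K_J$. Comparison with the first sequence gives

$$
K_{i+1}\subset L_i\subset K_i\subset2aB,\qquad\omega_i\ge a^2\eta_i\ \text{ on }K_i.
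$$

Comparison with the second, together with $z_l\rightharpoonup0$, gives $\bigcap_iK_i=\{0\}$.

**Step 2: the function.** Choose nondecreasing $C^1$ functions $\varphi_i$ which vanish near $0$, equal $1$ on $[1,\infty)$, and satisfy $\varphi_i'\le2$ and $\varphi_i(\tau)\ge\tau-\delta_i^{12}$ on $[0,1]$. Let

$$
q_i(x)=\frac{d(x,L_i)}{\rho_i\omega_i(x)}\ \text{ on }K_i,\qquad q_i=1\ \text{ outside }K_i,\qquad f_1=\sum_{i\ge J}(t_{i-1}-t_i)\,\varphi_i\circ q_i.
$$

Each term is $C^1$ and quasiconvex. By Proposition 2.4 the partial sums are quasiconvex, and hence so is $f_1$. We have $f_1(0)=0$, $f_1\le t_i$ on $L_i$, and

$$
f_1=t_i+(t_{i-1}-t_i)\,\varphi_i\circ q_i\quad\text{on }K_i\setminus K_{i+1}.\tag{17}
$$

The gradient of the $i$th term vanishes outside $K_i\setminus L_i$, and these sets are disjoint. On $K_i\setminus L_i$ we have $|\nabla q_i|\le2/(\rho_i\omega_i)$. So, for $i>J$, the gradient of the $i$th term has norm $O(J\eta_i/\omega_i)=O(J)$, and $f_1$ is Lipschitz.

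On $\frac a2B$ this bound is $O(J\eta_i)$, which tends to zero as $i\to\infty$. The series of gradients therefore converges uniformly there. Near any point $x\ne0$, all but finitely many terms are constant. Hence $f_1$ is $C^1$.

**Step 3: comparison with half-spaces.** Fix $j$ and $\chi\in[\frac12,\frac32]$. Put

$$
\xi_i=h_j+(\chi-1)\gamma_j+4(r_i-r_{j+1})z_j,\qquad M_i=\chi(t_i-t_j)+\tfrac18|t_i-t_j|.
$$

Note that $|\xi_i|\le2$. We claim that the half-spaces

$$
\Pi_i=\{x:\ \langle\xi_{i+1},x-z_j\rangle\le M_i\}
$$

form an admissible sequence.

Clearly $z_j\in\Pi_j$. For $i\ne j$, (14) gives

$$
\langle\xi_{i+1},z_i-z_j\rangle=\chi\langle\gamma_j,m_i-m_j\rangle+O(\delta_{\min(i,j)}^4)+4(r_{i+1}-r_{j+1})\langle z_j,z_i-z_j\rangle.
$$

If $i<j$, then $\langle z_j,z_i-z_j\rangle\le|z_j|(|z_i|-|z_j|)\le\eta_i$. By (12) and $\rho_{l+1}\sim\rho_l$, the last term is then at most $o(t_i-t_j)$. If $i>j$, the last term is $O(r_j\min\{s_i-s_j,1\})=o(D_{ij})$, by (11). In both cases, Lemma 4.1 and (15) give $z_i\in\Pi_i$.

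Next, $\omega_i$ is concave and $\omega_i(z_j)\le\eta_i$, so

$$
\rho_i\omega_i(x)\le\delta_i^2/J-2\rho_i\langle z_j,x-z_j\rangle.\tag{18}
$$

For $x\in\mathcal K_i(\Pi_i)$ we have $\langle\xi_{i+1},x-z_j\rangle\le M_i+2\rho_i\omega_i(x)$. Since $\xi_i=\xi_{i+1}+4\rho_iz_j$, it follows that

$$
\langle\xi_i,x-z_j\rangle\le M_i+2\delta_i^2/J.\tag{19}
$$

For $i>J$ the right-hand side is at most $M_{i-1}$, because $M_{i-1}-M_i\ge\frac38(t_{i-1}-t_i)$. This proves the claim. Consequently $L_i\subset\Pi_i$, and (19) holds on $K_i$.

**Step 4: proof of (16).** Expanding the square shows that (16) is equivalent to

$$
\langle h_j,x-z_j\rangle\le f_1(x)-t_j+\tfrac14|x-z_j|^2+\delta_j^{12}.\tag{20}
$$

Let $x\in K_i$ with $i\ne j$, and put $\Theta=|t_i-t_j|$. Then $\Theta\ge\frac{a^2}2\max\{\delta_i^2,\delta_j^2\}$. Take $\chi=\frac12$ if $i<j$ and $\chi=\frac32$ if $i>j$. Then $M_i=t_i-t_j-\frac38\Theta$. Also, by (12),

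$$
|\xi_i-h_j|^2\le\big(\tfrac12|\gamma_j|+o(\sqrt\Theta)\big)^2\le(\tfrac18+o(1))\Theta.
$$

Hence (19) and Young's inequality give

$$
\langle h_j,x-z_j\rangle\le M_i+o(\Theta)+|\xi_i-h_j|^2+\tfrac14|x-z_j|^2\le t_i-t_j+\tfrac14|x-z_j|^2.
$$

By (17), this proves (20) on $K_i\setminus K_{i+1}$. Letting $i\to\infty$ proves it at $0$.

It remains to treat $x\in K_j\setminus K_{j+1}$. The choice $\chi=1$ shows that $\langle h_j,\cdot-z_j\rangle\le0$ on $L_j$. Using (18) and $4|z_j|\le1$, we get

$$
\langle h_j,x-z_j\rangle\le2q_j(x)\rho_j\omega_j(x)\le q_j(x)\big(2\delta_j^2/J+\rho_j^2\big)+\tfrac14|x-z_j|^2.
$$

Now $2\delta_j^2/J+\rho_j^2\le t_{j-1}-t_j$. So (20) follows from (17) and the choice of $\varphi_j$. □

We can now prove the main result.

**Theorem 4.1** *Let $\mathcal H$ be infinite-dimensional, and let $(w_n)\subset(0,2]$ satisfy $\limsup w_n=2$. There are a bounded, Lipschitz, $C^1$ quasiconvex function $f$ with a unique minimizer, and a point $x_1$, such that (1) with $\lambda_n\equiv1$ and $\theta_n\equiv0$ has the following properties:*

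- *(i) each subproblem along the orbit has exactly one solution, and $\nabla f(x_n)\ne0$ for all $n$;*
- *(ii) $(x_n)$ has exactly two weak cluster points, and neither is critical;*
- *(iii) $\liminf f(y_n)=0$, $\limsup f(y_n)=\frac12$, and $\limsup|x_{n+1}-x_n|=2$.*

*Proof* **Step 1: the long steps.** Let $E(v)=\min_{x\in K}\{f_1(x)+\frac12|x-v|^2\}$. By Proposition 2.5, there is $P_j$ with $|P_j-p_j|\le\delta_j^{12}$ for which this minimum is attained at a single point $Y_j$. Replacing $p_j$ by $P_j$ changes the minimized function by $O(\delta_j^{12})$ on $K$. Lemma 4.2 and (14) therefore give

$$
Y_j=z_j+O(\delta_j^6),\qquad E(P_j)=\tfrac12+t_j+(\tfrac18+o(1))a^2\delta_j^2.\tag{21}
$$

Put $Q_J=P_J+\delta_J^4\nu_J$ and $Q_{j+1}=P_j+w_{n_j}(Y_j-P_j)$. By (13) and (21),

$$
Q_j=P_j+\ell_jN_j,\qquad\text{where}\quad|N_j|=1,\quad\ell_j\sim\delta_j^4,\quad N_j=\nu_j+O(\delta_j^2).
$$

Set $\sigma_j=\ell_j/W_j\le\ell_j$ and $\zeta_j=P_j-2\ell_jN_j$. Define $k_j$ by

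$$
\tfrac12+k_j+\tfrac32\sigma_j\ell_j-\tfrac12\sigma_j^2=E(P_j)+\tfrac a{10}w_{n_j-1}\sigma_j.\tag{22}
$$

By (21), $k_j\to0$ and $k_j-k_{j+1}\sim t_j-t_{j+1}$. Put $k_{J-1}=k_J+\delta_J^2$.

**Step 2: the objective.** Let

$$
L_*=\overline{\operatorname{conv}}\big(2aB\cup\{\pm(1-1/J)e_0\}\big),\qquad K_*=L_*+\tfrac2JB.
$$

Define $f_2=\psi(d(\cdot,L_*))$. Here $\psi$ is nondecreasing and $C^1$, vanishes near $0$, equals $\mu$ on $[2/J,\infty)$, and satisfies $\psi'(1/J)>0$.

Next put

$$
L_j'=\overline{\operatorname{conv}}\Big((K_*+r_{j+1}B)\cup\bigcup_{l\ge j}\big(\zeta_l+(r_{j+1}-r_{l+1})B\big)\Big),\qquad K_j'=L_j'+\rho_jB.
$$

Then $L_j'=\overline{\operatorname{conv}}(K'_{j+1}\cup\{\zeta_j\})$. Since $\ell_j=o(\rho_j)$, we can choose nondecreasing $C^1$ functions $\psi_j$, vanishing near $0$, such that:

- $\psi_j(\tau)\ge\sigma_j(\tau-\ell_j/2)$ on $[0,3\ell_j]$, with equality on $[\ell_j,3\ell_j]$;
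- $\psi_j=k_{j-1}-k_j$ on $[\rho_j,\infty)$;
- $\psi_j'=O(\delta_j^2/\rho_j)=O(J\eta_j)$.

Let $f_3=\sum_{j\ge J}\psi_j(d(\cdot,L_j'))$. It is quasiconvex by Proposition 2.4. The gradients of its terms are nonzero on disjoint sets and tend to zero uniformly, so $f_3$ is Lipschitz and $C^1$. It vanishes on $K_*$, and

$$
f_3(x)\ge k_j+\psi_j(d(x,L_j'))\quad\text{for }x\notin K'_{j+1},\tag{23}
$$

with equality if in addition $x\in K_j'$.

Set $f=f_1+f_2+f_3$. Since $K\subset L_*\subset K_*$, Proposition 2.4 shows that $f$ is quasiconvex. It is bounded, Lipschitz and $C^1$, and its only minimizer is $0$.

**Step 3: a separation estimate.** We claim that

$$
\langle N_j,P_j-x\rangle\ge0.9\,aH_{ij}\qquad(x\in K_i',\ i>j).\tag{24}
$$

Indeed, $\langle\nu_j,p_j\rangle\ge\sqrt{8/9}\,(1+a)/4$, whereas $\langle\nu_j,x\rangle\le\sqrt{8/9}/4+2/J$ on $K_*$. Together with Lemma 4.1(iii) and $H_{ij}\le\frac14$, this gives

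$$
\langle\nu_j,p_j-x\rangle\ge(\sqrt{8/9}-o(1))\,aH_{ij}\quad\text{on }\overline{\operatorname{conv}}\big(K_*\cup\{p_l:l\ge i\}\big).
$$

Every point of $K_i'$ is within $r_i+O(\delta_j^4)=o(\delta_j)$ of this set. Replacing $\nu_j,p_j$ by $N_j,P_j$ causes an error $O(\delta_j^2)$. As $H_{ij}\ge\delta_j$ and $\sqrt{8/9}>0.9$, the claim follows. Letting $i\to\infty$ gives

$$
\langle N_j,P_j-x\rangle\ge a/5\qquad(x\in K_*).\tag{25}
$$

Also, (24) with $i=j+1$ shows that $\langle N_j,x-\zeta_j\rangle\le0$ on $L_j'$. Hence $\zeta_j$ is the projection onto $L_j'$ of every point of the ray $\zeta_j+\mathbb R_+N_j$.

**Step 4: the proximal points of $f_3$.** Let $v=P_j+\tau N_j$ with $0\le\tau\le\ell_j$. We show that $f_3+\frac12|\cdot-v|^2$ has the unique minimizer $v-\sigma_jN_j$, with minimum value

$$
V=k_j+\sigma_j(\tfrac32\ell_j+\tau)-\tfrac12\sigma_j^2=k_j+O(\delta_j^8).
$$

First let $x\notin K'_{j+1}$, and put $R=|x-v|$. Then

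$$
d(x,L_j')\ge\langle N_j,x-\zeta_j\rangle\ge2\ell_j+\tau-R.
$$

By (23) and the properties of $\psi_j$,

$$
f_3(x)+\tfrac12R^2\ge k_j+\sigma_j(\tfrac32\ell_j+\tau-R)+\tfrac12R^2=V+\tfrac12(R-\sigma_j)^2.
$$

The value $V$ is attained at $v-\sigma_jN_j$. Conversely, attaining it requires $R=\sigma_j$. As $\psi_j$ is strictly increasing on $[\ell_j,3\ell_j]$, it also requires $\langle N_j,x-v\rangle=-R$. These two conditions determine $x$.

Now let $x\in K_i'\setminus K'_{i+1}$ with $i>j$. Then $f_3(x)\ge k_i$, and $|x-v|\ge0.9\,aH_{ij}$ by (24). Using $k_j-k_i\sim t_j-t_i$ and (15), we obtain

$$
f_3(x)+\tfrac12|x-v|^2\ge k_j+(0.405-0.25-o(1))a^2H_{ij}^2\ge k_j+\tfrac1{10}a^2\delta_j^2>V.
$$

The same bound holds on $\bigcap_iK_i'$, by letting $i\to\infty$.

**Step 5: the proximal points of $f$.** For the same $v$, we minimize $f+\frac12|\cdot-v|^2$ on three regions.

Outside $K_*$ we have $f=\frac12+f_3$. By Step 4 and (22), the minimum there is attained only at $v-\sigma_jN_j$, and equals

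$$
E(P_j)+\tfrac a{10}w_{n_j-1}\sigma_j+\sigma_j\tau.\tag{26}
$$

This value is $\frac12+o(1)$.

On $K_*\setminus K$, (25) gives the lower bound $\frac12-\mu+a^2/50=\frac12+\mu$, which exceeds (26).

On $K$ we have $f=f_1$, so the minimum is $E(v)$. By (25),

$$
E(v)\ge E(P_j)+a\tau/5.
$$

Since $\sigma_j<a/10$, comparison of these values yields

$$
\operatorname{argmin}\big\{f+\tfrac12|\cdot-v|^2\big\}=
\begin{cases}
\{v-\sigma_jN_j\}&\text{if }w_{n_j-1}\sigma_j\le\tau\le\ell_j,\\
\{Y_j\}&\text{if }\tau=0.
\end{cases}\tag{27}
$$

**Step 6: the orbit.** Take $x_1=Q_J$. By (27) and induction, the only sequence generated by (1) is

$$
x_n=P_j+\sigma_j\Big(\sum_{n\le m<n_j}w_m\Big)N_j\qquad(n_{j-1}<n\le n_j).
$$

At these points $\nabla f(x_n)=\sigma_jN_j\ne0$. This proves (i).

Moreover, $x_n=p_j+O(\delta_j^4)$, so the weak cluster points are $e_0$ and $-e_0$. Near them $f_1$ and $f_3$ are constant, and $d(\pm e_0,L_*)=1/J$. Hence $|\nabla f(\pm e_0)|=\psi'(1/J)>0$, which proves (ii).

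Finally, along $n=n_j$ we have $f(y_n)=E(P_j)-\frac12|Y_j-P_j|^2\to0$ and $|x_{n+1}-x_n|\to2$. Along the other indices, $f(y_n)\to\frac12$ and $|x_{n+1}-x_n|\to0$. This proves (iii). □

By Theorem 3.2, a convex counterexample needs unbounded stepsizes and long runs of steps that are nearly reflections. The next result shows that these suffice. Its notation is independent of the preceding construction.

**Theorem 4.2** *Let $\mathcal H$ be infinite-dimensional, and let $(w_n)\subset(0,2]$ satisfy (W1) but not (W2). There are a $C^\infty$ convex function $f$ with Lipschitz gradient and $S\ne\emptyset$, stepsizes $\lambda_n\ge1$, and a point $x_1$, such that (1) with $\theta_n\equiv0$ does not converge weakly.*

*Proof* **Step 1: a sequence of reflections.** Let $U(s)=\sqrt2\,e^{s-\cdot}\,\mathbf 1_{[s,\infty)}\in L^2(\mathbb R)$, so that $\langle U(s),U(t)\rangle=e^{-|s-t|}$. Let $0=\tau_0<\tau_1<\cdots$ divide each interval $[j,j+1]$, $j\ge0$, into $3^j$ equal parts, and write $d_k=\tau_{k+1}-\tau_k$. Put $\alpha(s)=\frac14d(s,\mathbb Z)$ and $\beta=\sqrt{1-\alpha^2}$, and define

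$$
X_k=(-1)^k\alpha(\tau_k)e_0+\beta(\tau_k)U(\tau_k),\qquad Z_k=\tfrac12(X_k+X_{k+1}).
$$

The $X_k$ are unit vectors, so $\langle X_{k+1}-X_k,Z_k\rangle=0$. We have $\beta\ge0.99$, and $(\beta(s)e^s)'\ge0.95e^s$ almost everywhere. Hence, for $l>k$,

$$
\langle X_{k+1}-X_k,\beta(\tau_l)U(\tau_l)\rangle\ge0.9\,d_ke^{\tau_k-\tau_l}.\tag{28}
$$

The choice of the mesh gives $d_ke^{\tau_k-\tau_{l+1}}\ge d_l/3$. The $e_0$-components of $X_{k+1}-X_k$ and $Z_l$ have absolute values at most $\frac14$ and $d_l/8$, respectively. Therefore

$$
\langle X_{k+1}-X_k,Z_l\rangle\ge(0.3-\tfrac1{32})d_l>0\qquad(l>k).
$$

It follows that $Z_k$ is the projection of $X_k$ onto the cone

$$
\Omega_k=\{x:\ \langle X_i-X_{i+1},x\rangle\le0\ \text{ for }0\le i\le k\}.
$$

By (28), we also have $X_k\in\Omega_{k-1}$ whenever $\tau_k$ is an integer, with $\Omega_{-1}=\mathcal H$.

**Step 2: the schedule.** Since (W2) fails, there are intervals of indices, arbitrarily far out, on which $\sum w_n$ is as large and $\sum w_n(2-w_n)$ as small as we wish. To see this, fix $M$ and $N$, and take an interval violating the inequality in (W2) for a large $T$. Split it, apart from a remainder, into consecutive pieces with $M\le\sum w_n<M+2$, and discard the first $N$ pieces. The average of $\sum w_n(2-w_n)$ over the remaining pieces tends to zero as $T\to\infty$.

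Let $\varepsilon=10^{-3}$. As $\min\{w,2-w\}\le w(2-w)$, we can choose successive disjoint intervals $I_0,I_1,\dots$ such that $I_j$ contains exactly $3^j$ indices with $w_n>1$, and

$$
\sum_{n\in I_j}\min\{w_n,2-w_n\}\le\varepsilon2^{-j}.
$$

List the indices with $w_n>1$ in these intervals as $n_0<n_1<\cdots$, and put $n_{-1}=0$.

**Step 3: the objective and the stepsizes.** Let $\varphi$ be a smooth convex function which vanishes exactly on $(-\infty,0]$, satisfies $0\le\varphi'\le1$, and has bounded derivatives of every positive order. Put

$$
F_k(x)=\sum_{i=0}^k\epsilon_i\,\varphi(\langle X_i-X_{i+1},x\rangle),\qquad f=\lim_kF_k.
$$

Starting from $\mu_{-1}=\epsilon_{-1}=1$, choose $\epsilon_0,\mu_0,\epsilon_1,\mu_1,\dots$ in this order so that

$$
0<\epsilon_k\le\tfrac12\epsilon_{k-1},\qquad(n_k+\mu_{k-1})\epsilon_k\le\varepsilon2^{-k},\qquad\mu_k\ge1,\qquad|\operatorname{prox}_{\mu_kF_k}X_k-Z_k|\le\varepsilon2^{-k}.
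$$

The last condition can be met because, as $\lambda\to\infty$, $\operatorname{prox}_{\lambda F_k}$ converges pointwise to the projection onto $\operatorname{argmin}F_k=\Omega_k$ [3, Chapter 23].

The function $f$ is convex and $C^\infty$, has a Lipschitz gradient, and is minimal at $0$. Since $|\nabla(f-F_k)|\le4\epsilon_{k+1}$ and proximal maps are nonexpansive,

$$
|\operatorname{prox}_{\mu_kf}X_k-Z_k|\le\varepsilon2^{-k}+4\mu_k\epsilon_{k+1}\le3\varepsilon2^{-k}.
$$

Take $\lambda_{n_k}=\mu_k$, take $\lambda_n=1$ for all other $n$, and let $x_1=X_0$.

**Step 4: comparison.** Put $\bar x_n=X_k$ for $n_{k-1}<n\le n_k$. The maps $T_n=I+w_n(\operatorname{prox}_{\lambda_nf}-I)$ are nonexpansive, and $x_{n+1}=T_nx_n$. We bound $|T_n\bar x_n-\bar x_{n+1}|$ in three cases.

- If $n=n_k$, it is at most $2-w_n+6\varepsilon2^{-k}$.
- If $n$ is any other index of some $I_j$, it is at most $w_n$, because $|X_k-\operatorname{prox}_fX_k|\le|X_k|=1$.
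- If $n\in(n_{k-1},n_k)$ lies in no $I_j$, then $\tau_k$ is an integer and $X_k\in\Omega_{k-1}$. The bound is then $2|\nabla f(X_k)|\le8\epsilon_k$. For each $k$ there are at most $n_k$ such indices.

These bounds sum to at most $30\varepsilon$, so $|x_n-\bar x_n|\le0.03$ for all $n$. The upper and lower limits of $\langle\bar x_n,e_0\rangle$ are $\frac18$ and $-\frac18$. Hence $\langle x_n,e_0\rangle$ does not converge. □

Theorem 4.2 applies to every sequence with $w_n\to2$. An example is $w_n=2-1/\log(n+1)$, which satisfies (4).

**Corollary 4.1** *Let $\mathcal H$ be infinite-dimensional, $(w_n)\subset(0,2]$ and $\theta_n\equiv0$. Consider $C^1$ objectives having a minimizer. All sequences generated by (1) converge weakly to critical points:*

- *(i) for all convex objectives and $\lambda_n\equiv1$, if and only if (W1) holds;*
- *(ii) for all convex objectives and all stepsizes with $\inf\lambda_n>0$, if and only if (W2) holds;*
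- *(iii) for all quasiconvex objectives, under either of these two stepsize rules, if and only if (W3) holds.*

*Proof* Sufficiency follows from Theorems 3.1 and 3.2. Suppose that (W1) fails, and take $f=\frac14|\cdot|^2$, $\lambda_n\equiv1$ and $x_1\ne0$. Then $x_{n+1}=(1-w_n/3)x_n$, so $(x_n)$ has a nonzero limit, which is not critical. The remaining necessity statements follow from Theorems 4.1 and 4.2. □

**Remark 4.1** The objective in Theorem 4.1 belongs to the class studied in [13]. By Remark 3.1, no such example can have a gradient that is uniformly continuous on bounded sets. We have not settled whether an example can be of class $C^2$, or can have its minimizer as its only critical point.
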